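# Divide and Collapse: The Adaptive Contrastive Loss Merges Its Confident Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the adaptive contrastive loss of Divide and Contrast (DaC), a method for source-free domain adaptation. The loss represents the confident, *source-like* samples by $C$ class centroids, and each of the $n$ remaining *target-specific* samples by its own feature. Class-level contrast alone spreads classes apart, and instance-level contrast alone spreads instances apart. We ask what the two do together, and show that with unconstrained features the classes attract each other. In every embedding dimension and at every temperature $\tau$, the variance of the source-like features at a global minimizer tends to zero as $n/C\to\infty$, provided each class has at least two samples. For large balanced classes the collapse is exact once $n\ge 2Ce^{2/\tau}$, and this threshold is sharp. The optimal representation then records only whether a sample is confident. This reverses minority collapse, since it is the frequent classes that merge. We also solve the balanced high-dimensional problem exactly, and show that the stopped gradient of a memory bank removes the attraction.

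## 1 Introduction

Source-free domain adaptation fits a pretrained model to unlabeled target data, for which some pseudo-labels are much more reliable than others. DaC [1] therefore divides the data by confidence and trains both groups with one contrastive loss. Confident samples are contrasted at the class level, in order to learn a global cluster structure. The others are contrasted at the instance level, in order to learn local structure.

Each level has a well-understood optimum. Balanced class-level contrast produces a regular simplex [6], and instance-level contrast favors the uniform distribution [5]. It is natural to expect their combination to produce separated classes within a uniform cloud of instances. This leads to our question: *does the divided loss actually favor separated classes?*

It does not, and the cause is the division itself. A class of $m$ confident samples appears $m$ times as an anchor but only once as a negative. Its anchors push the instances away and leave a hole in the cloud. A second class gains by sharing this hole, and pays for only one nearby negative. The effect resembles the depletion attraction between colloids [14].

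Our contributions are: 1) an exact collapse criterion valid in every dimension, with a sharp threshold; 2) a dimension-free bound on the spread of the source-like features at every near-minimizer, for arbitrary class sizes; 3) a proof that in fixed dimension two samples per class already cause collapse; 4) the exact balanced optimum in high dimension, together with a proof that idealized memory-bank training converges to a regular simplex instead.

## 2 Related Work

**Source-free Domain Adaptation.** DaC [1] combines pseudo-labeling [3] with neighborhood consistency [4]. Its memory of centroids and instances follows the hybrid memory of Ge et al. [2]. The analysis in [1] bounds the target risk and does not describe the minimizers of the contrastive loss.

**Geometry of Contrastive Learning.** Under class imbalance, rare classes can merge. Fang et al. [7] discovered this minority collapse, and Hong and Ling [8] found its threshold for cross-entropy. Nguyen et al. [9] proved a non-asymptotic version for contrastive losses, using a convex program over Gram matrices that requires the dimension to be at least the number of classes minus one.

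The closest objective to ours is the class-level form of the balanced contrastive loss studied by Jeong et al. [10]. With one neighbor and each class at a point, our loss has that form, with $n$ singleton classes. They prove that the regular simplex is not optimal under imbalance. They and Li et al. [11] restore the simplex by reweighting the anchors. We determine what the unweighted loss prefers instead, and find that the frequent classes merge. Our collapse results also cover $d\ll n$, where the rank constraint makes the Gram formulation nonconvex.

**Stopped Gradients.** Stopping gradients is known to avoid collapse in methods without negatives [16]. Here the negatives cause the collapse. Our memory-bank dynamics are a repulsive form of the self-attention dynamics whose gradient structure was identified in [12].

## 3 Preliminaries and Analysis

In this section we define the loss and state the collapse results. All proofs are in Appendix A.

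**Preliminary.** Features lie on the unit sphere $\mathbb S\subset\mathbb R^d$, with $d\ge2$. The $N$ source-like features $f_i$ form $C\ge2$ classes $S_c$ of sizes $m_c$, and $c(i)$ denotes the class of $i$. The centroids are $w_c=m_c^{-1}\sum_{i\in S_c}f_i$. The target-specific features are $v_1,\dots,v_n$. Write $\beta=1/\tau$, $\rho=N/(N+n)$ and

$$Z(x)=\sum_{c=1}^C e^{\beta x\cdot w_c}+\sum_{j=1}^n e^{\beta x\cdot v_j}.$$

The positive prototype $k_j^+$ of $v_j$ is the average of its augmented view and its $K\le n$ nearest neighbors among all $N+n$ features. As in [1], these neighbors include $v_j$ itself. The two kinds of anchor have losses

$$\ell(f_i)=\log Z(f_i)-\beta f_i\cdot w_{c(i)},\qquad 
\ell(v_j)=\log\Big(1+e^{-\beta v_j\cdot k_j^+}\big(Z(v_j)-e^\beta\big)\Big).$$

The adaptive contrastive loss $\mathcal L$ is their mean over all $N+n$ anchors, and $\mathcal L^*$ is its minimum. The case $K=1$ is the hybrid-memory loss of [2].

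Let $\bar f$ and $\bar v$ be the means of the two groups. We measure collapse by

$$\mathcal V=\frac1N\sum_i\|f_i-\bar f\|^2=1-\|\bar f\|^2 .$$

This variance includes the spread between classes, since $\|w_c-\bar f\|^2\le (N/m_c)\mathcal V$. A balanced regular simplex of classes has $\mathcal V=1$.

**Assumptions.** As in [6, 7, 9], the features are free variables. The division and the pseudo-labels are fixed, the memory holds the current features, and all views of a sample share one feature.

**Theoretical analysis.** We begin with a regime in which the minimizers can be written down. Let $m_{\min}=\min_c m_c$.

**Claim 3.1.** *Suppose $N\ge3n$ and $n\ge(C+N/m_{\min})e^{2\beta}$. For every $d$ and $K$, the global minimizers are exactly the configurations with $f_i=y$ for all $i$ and $v_j=-y$ for all $j$, where $y\in\mathbb S$.*

**Remark 1.** For balanced classes the second condition is $n\ge2Ce^{2/\tau}$. Theorem 4.1(b) shows that it cannot be weakened.

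The next theorem allows any proportions and covers approximate minimizers.

**Theorem 3.2.** *For every dimension and all class sizes, every configuration satisfies*

$$\mathcal V\le\frac{121(1+\beta)^3}{\rho^2\beta^2}\left(\mathcal L-\mathcal L^*+\frac{(C+2K)e^{2\beta}}{n}\right).$$

**Remark 2.** For fixed $\rho$ and large $n$, keeping the classes apart therefore costs an excess loss bounded away from zero, uniformly in the dimension.

The bound deteriorates as $\rho\to0$, but collapse persists.

**Theorem 3.3.** *Fix $d$, $\tau$, $K$ and $\varepsilon>0$. There is a constant $R$ such that, whenever $n\ge RC$ and all $m_c\ge2$, every global minimizer has $\mathcal V\le\varepsilon$.*

**Remark 3.** The constant does not depend on the number or sizes of the classes. Even two classes of two samples each are drawn together by sufficiently many instances. The condition $m_c\ge2$ is sharp. If $K=1$, $C=2$ and $m_1=m_2=1$, the loss is symmetric in all $n+2$ features. At a minimizer these equidistribute (Step 1 in Appendix A.3), so two nearly antipodal features can be relabeled as the source-like ones.

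## 4 Class Attraction and the Memory Bank

In this section $K=1$ and $n\ge2$. We compute the strength of the attraction in high dimension, and then compare the optimum with the outcome of training.

### 4.1 Optimal Prototypes

For $(s,t)\in[0,1]^2$, put $a=\frac{Cs^2-1}{C-1}$, $b=\frac{nt^2-1}{n-1}$, and

$$Z_S=e^\beta+(C-1)e^{\beta a}+ne^{-\beta st},\qquad Z_O=e^\beta+(n-1)e^{\beta b}+Ce^{-\beta st}.$$

**Theorem 4.1.** *Let all $m_c=m$ and $d\ge C+n-1$. The function $\Lambda=N\log Z_S+n\log Z_O$ has a unique minimizer $(s,t)$. The global minimizers of $\mathcal L$ are exactly the configurations with*

$$f_i=w_{c(i)},\qquad w_c\cdot w_{c'}=a,\qquad v_j\cdot v_{j'}=b,\qquad w_c\cdot v_j=-st\qquad(c\ne c',\ j\ne j').$$

*(a) As $n\to\infty$ with $C,m,\tau$ fixed, the similarity between classes satisfies*

$$a\longrightarrow\min\Big\{1,\ \tau\log\frac{(m+1)^2}{4m}\Big\}.$$

*If $(m+1)^2>4me^{1/\tau}$, then $a=1$ for all large $n$.*

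*(b) If $n<2Ce^{2/\tau}$, then $a$ converges to a limit strictly below $1$ as $m\to\infty$.*

**Discussion.** The limit in (a) is positive for every $m\ge2$. Dimension nevertheless matters. When every instance can have its own direction, merging requires classes of size about $4e^{1/\tau}$. In any fixed dimension, size two suffices.

### 4.2 Memory Bank

A memory bank passes no gradient to its entries. We model this by the *memory-bank flow*. Each anchor follows the negative spherical gradient of its own loss, computed with all positive and negative prototypes held constant. The prototypes are refreshed continuously.

**Theorem 4.2.** *Suppose each class starts at a single point. Then it remains a single point, and the $T=C+n$ entries $(x_k)=(w_1,\dots,w_C,v_1,\dots,v_n)$ obey*

$$\dot x_k=-\frac{\nabla_{x_k}E}{Z(x_k)},\qquad E=\frac12\sum_{k,l}e^{\beta x_k\cdot x_l},$$

*whatever the class sizes. If $d\ge T$, then for almost every initial point in $\mathbb S^T$ the entries converge to a regular simplex.*

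**Discussion.** Under the hypotheses of Claim 3.1 and with $d\ge T$, the loss is minimized at $w_c\cdot w_{c'}=1$, while the flow converges to $w_c\cdot w_{c'}=-1/(T-1)$. The memory bank thus changes the objective being minimized. Without gradients through the negatives, an instance is repelled once by each class rather than once by each member of it.

## 5 Numerical Illustration

The VisDA target domain used in [1] has 12 classes and about 55,000 images. For illustration, we split it as $m=3500$ and $n=13000$. The table gives the optimal similarity between classes in the setting of Theorem 4.1. The first three entries are numerical solutions of $\nabla\Lambda=0$, and the last follows from Claim 3.1.

| $\tau$ | 0.05 | 0.1 | 0.2 | $\ge0.32$ |
|---|---|---|---|---|
| $w_c\cdot w_{c'}$ | 0.18 | 0.37 | 0.62 | 1 |

Without the target-specific samples, every entry would be $-1/11$. At the temperature $0.05$ used in [1], the attraction is already substantial, although exact collapse is far out of reach at this data size.

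## 6 Conclusion

We have shown that combining class centroids with many instance negatives makes the classes attract, and that at the optimum they eventually merge in every dimension. This is compatible with the accuracy reported for DaC, which stops gradients, uses a low temperature, and adds self-training and alignment terms that we do not analyze. Two questions remain open: an effective constant in Theorem 3.3, and the transition between fixed dimension and $d\approx n$.

## References

[1] Z. Zhang, W. Chen, H. Cheng, Z. Li, S. Li, L. Lin, G. Li. Divide and contrast: Source-free domain adaptation via adaptive contrastive learning. NeurIPS, 2022.

[2] Y. Ge, F. Zhu, D. Chen, R. Zhao, H. Li. Self-paced contrastive learning with hybrid memory for domain adaptive object re-ID. NeurIPS, 2020.

[3] J. Liang, D. Hu, J. Feng. Do we really need to access the source data? Source hypothesis transfer for unsupervised domain adaptation. ICML, 2020.

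[4] S. Yang, Y. Wang, J. van de Weijer, L. Herranz, S. Jui. Exploiting the intrinsic neighborhood structure for source-free domain adaptation. NeurIPS, 2021.

[5] T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. ICML, 2020.

[6] F. Graf, C. Hofer, M. Niethammer, R. Kwitt. Dissecting supervised contrastive learning. ICML, 2021.

[7] C. Fang, H. He, Q. Long, W. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. PNAS, 2021.

[8] W. Hong, S. Ling. Neural collapse for unconstrained feature model under cross-entropy loss with imbalanced data. JMLR, 2024.

[9] T. Nguyen, S. Aeron, D. R. Brown III, P. Ishwar. Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291, 2026.

[10] J. Jeong, J. Sohn, K. Lee. Rethinking representation geometry in supervised contrastive learning under long-tailed data. arXiv:2610.32039, 2026.

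[11] Q. Li, H. Xiao, L. Shen, Y. Huang. Neural collapse on imbalanced datasets and open-set scenario. arXiv:2611.07753, 2026.

[12] B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet. A mathematical perspective on Transformers. Bull. Amer. Math. Soc., 2025.

[13] A. Bondarenko, D. Radchenko, M. Viazovska. Optimal asymptotic bounds for spherical designs. Ann. of Math., 2013.

[14] S. Asakura, F. Oosawa. On interaction between two bodies immersed in a solution of macromolecules. J. Chem. Phys., 1954.

[15] M. Journée, F. Bach, P.-A. Absil, R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. SIAM J. Optim., 2010.

[16] X. Chen, K. He. Exploring simple Siamese representation learning. CVPR, 2021.

[17] P. Awasthi, N. Dikkala, P. Kamath. Do more negative samples necessarily hurt in contrastive learning? ICML, 2022.

## A Theoretical Details

Let $\sigma_c=1-\|w_c\|^2$ be the variance within class $c$. Since $v_j\cdot k_j^+\le1$, we have $\ell(v_j)\ge\log Z(v_j)-\beta$. Hence

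$$(N+n)(\mathcal L+\beta)\ \ge\ \sum_x\log Z(x)+\beta\sum_c m_c\sigma_c, \tag{1}$$

where $x$ runs over all $N+n$ features. Equality holds if each position $v_j$ is occupied by at least $K$ samples.

### A.1 Exact Collapse

*Proof of Claim 3.1.* Let $\mathcal L_0$ be the loss of the stated configuration, at which (1) is an equality. Put $p=1/(n+Ce^{2\beta})$ and $p'=1/(n+Ce^{-2\beta})$. In this configuration a source-like anchor gives softmax weight $pe^{2\beta}$ to each centroid and $p$ to each instance. A target-specific anchor gives them weights $p'e^{-2\beta}$ and $p'$.

Log-sum-exp lies above its tangent planes. By (1), every configuration therefore satisfies

$$\begin{aligned}\tau(N+n)(\mathcal L-\mathcal L_0)\ge{}&-Npe^{2\beta}\sum_c(1-\bar f\cdot w_c)+Nnp(1+\bar f\cdot\bar v)\\&-n^2p'(1-\|\bar v\|^2)+np'e^{-2\beta}\sum_c(1+\bar v\cdot w_c).\end{aligned}$$

We have $2(1-\bar f\cdot w_c)=\mathcal V+\sigma_c+\|w_c-\bar f\|^2$ and $\sum_c m_c(\sigma_c+\|w_c-\bar f\|^2)=N\mathcal V$. Thus $2\sum_c(1-\bar f\cdot w_c)\le(C+N/m_{\min})\mathcal V$. Also $2(1+\bar f\cdot\bar v)\ge\mathcal V+1-\|\bar v\|^2$. The right-hand side is consequently at least

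$$\frac{Np}2\Big[n-\Big(C+\frac N{m_{\min}}\Big)e^{2\beta}\Big]\mathcal V+n\Big(\frac{Np}2-np'\Big)(1-\|\bar v\|^2)+np'e^{-2\beta}\sum_c(1+\bar v\cdot w_c).$$

The hypotheses give $Ce^{2\beta}\le n/2$, so $Np\ge2$, while $np'<1$. All three terms are nonnegative. The last vanishes only if $\bar v$ is a unit vector and every $w_c=-\bar v$, which is the stated configuration. ∎

### A.2 The Dimension-free Bound

For a probability measure $\nu$ on $\mathbb S$, define

$$U_\nu(x)=\int e^{\beta x\cdot v}\,d\nu(v),\qquad F(\nu,y)=\rho\log U_\nu(y)+(1-\rho)\int\log U_\nu\,d\nu .$$

By rotational symmetry, $F_*=\inf_\nu F(\nu,y)$ does not depend on $y$. Put $D_\nu(y)=F(\nu,y)-F_*\ge0$. The following lemma says that one cloud cannot be nearly optimal for two distant anchors.

**Lemma A.1.** *Let $\gamma=1+\beta$. For all $\nu$ and all $y,y'\in\mathbb S$,*

$$\rho^2\beta^2\|y-y'\|^2\le121\gamma^3\big(D_\nu(y)+D_\nu(y')\big).$$

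*Proof.* Assume $y\ne y'$. Put $\Delta=D_\nu(y)+D_\nu(y')$, $z=(y-y')/\|y-y'\|$ and $h(v)=\gamma\,z\cdot v$.

We move and reweight $\nu$ simultaneously. For $t\in\mathbb R$, let $v_t$ solve $\dot v_t=z-(z\cdot v_t)v_t$ with $v_0=v$. Then $\|\dot v_t\|^2=\|\ddot v_t\|^2=1-(z\cdot v_t)^2\le1$. Let $M(t)=\int e^{th}d\nu$, let $\mathbb E_t$ denote expectation over $v\sim e^{th}\nu/M(t)$, and let $\nu_t$ be the resulting law of $v_t$. With

$$A_t(x)=\log\int e^{th(v)+\beta x\cdot v_t}\,d\nu(v)=\log U_{\nu_t}(x)+\log M(t),$$

we have

$$\phi_y(t):=D_{\nu_t}(y)=\rho A_t(y)+(1-\rho)\,\mathbb E_t[A_t(v_t)]-\log M(t)-F_* .$$

We first bound $\ddot\phi_y$. Write $A=A_t(x_t)$, where $x_t$ is either constant or a trajectory of the flow. The exponent defining $A$ has first derivative at most $3\gamma$ in absolute value, and second derivative at most $4\beta\le\gamma^2$. Thus $|\dot A|\le3\gamma$ and $\ddot A\le10\gamma^2$. Moreover, $A_t$ oscillates by at most $2\beta$ on $\mathbb S$. For $A=A_t(v_t)$, differentiation gives

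$$\frac{d^2}{dt^2}\mathbb E_tA=\mathbb E_t\ddot A+2\operatorname{Cov}_t(h,\dot A)+\mathbb E_t\big[(h-\mathbb E_th)^2(A-\mathbb E_tA)\big]\le(10+6+2\beta)\gamma^2 .$$

Since $\log M$ is convex, $\ddot\phi_y\le16\gamma^3$. As $\phi_y\ge0$ on all of $\mathbb R$, it follows that $\dot\phi_y(0)^2\le32\gamma^3D_\nu(y)$. The same holds for $y'$. Let $\alpha,\alpha'$ be the derivatives of $A_t(y),A_t(y')$ at $t=0$. Then

$$\rho(\alpha-\alpha')=\dot\phi_y(0)-\dot\phi_{y'}(0)\le8\sqrt{\gamma^3\Delta}. \tag{2}$$

Next we bound $\alpha-\alpha'$ from below. Put $U=U_\nu(y)$, $U'=U_\nu(y')$ and $\theta(s)=(\gamma-\beta s)e^{\beta s}$. Direct differentiation gives

$$\alpha U=\beta(z\cdot y)U+\int(z\cdot v)\,\theta(y\cdot v)\,d\nu(v),$$

and likewise for $\alpha'U'$. On $[-1,1]$ we have $\theta'(s)=\beta^2(1-s)e^{\beta s}\ge0$. Since $y\cdot v-y'\cdot v$ has the sign of $z\cdot v$, the product $(z\cdot v)\big(\theta(y\cdot v)-\theta(y'\cdot v)\big)$ is nonnegative. Using $z\cdot y=-z\cdot y'=\|y-y'\|/2$, we obtain

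$$\beta\|y-y'\|\le\frac{2(\alpha U-\alpha'U')}{U+U'}=\alpha-\alpha'+(\alpha+\alpha')\tanh\Big(\frac12\log\frac U{U'}\Big).$$

Finally, $|\alpha+\alpha'|\le4\gamma$, $\rho|\log(U/U')|=|D_\nu(y)-D_\nu(y')|\le\Delta$, and $|\tanh x|\le\sqrt{|x|}$. Together with (2), these give

$$\rho\beta\|y-y'\|\le8\sqrt{\gamma^3\Delta}+4\gamma\sqrt{\Delta/2}\le11\sqrt{\gamma^3\Delta}.\qquad∎$$

*Proof of Theorem 3.2.* We compare with collapsed configurations and average over the choice of a representative sample, as is done within a single class in [17].

Let $\nu$ be the empirical measure of the $v_j$. From (1) and $Z\ge nU_\nu$,

$$\mathcal L\ge\log n-\beta+\frac1N\sum_iF(\nu,f_i).$$

To bound $\mathcal L^*$, take any probability measure $\nu'$. Place all source-like samples at $y$. Split the target-specific samples into groups of sizes between $K$ and $2K-1$, and place the groups at independent draws from $\nu'$. Then (1) is an equality. Conditionally on the position $x$ of an anchor, the mean of $Z(x)$ is at most $nU_{\nu'}(x)+(C+2K)e^\beta$. Jensen's inequality and $U_{\nu'}\ge e^{-\beta}$ yield

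$$\mathcal L^*\le\log n-\beta+F(\nu',y)+(C+2K)e^{2\beta}/n.$$

Taking the infimum over $\nu'$ and subtracting, we get

$$\frac1N\sum_iD_\nu(f_i)\le\mathcal L-\mathcal L^*+\frac{(C+2K)e^{2\beta}}n. \tag{3}$$

Now average Lemma A.1 over all pairs $(f_i,f_{i'})$, and use $N^{-2}\sum_{i,i'}\|f_i-f_{i'}\|^2=2\mathcal V$. ∎

### A.3 Small Classes

Let $u$ be the uniform probability measure on $\mathbb S$, and let $g$ be the constant value of $U_u$ on $\mathbb S$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k(x,y)=e^{\beta x\cdot y}/g$, and write $k_x=k(x,\cdot)$. Norms of functions are taken in $\mathcal H$.

We use the following standard facts.

- On spherical harmonics, $k$ has eigenvalues in $(0,1]$, with eigenvalue $1$ on constants. Hence $\mathcal H$ contains all polynomials, $\langle\psi,1\rangle=\int\psi\,du$, and $\int\psi^2du\le\|\psi\|^2$.
- The map $x\mapsto k_x$ is smooth. Hence the unit ball of $\mathcal H$ is uniformly bounded and uniformly Lipschitz.

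Let $\mathcal H_0$ be the subspace of mean-zero functions. For a probability measure $\mu$, put

$$\psi_\mu=\int k_x\,d\mu(x)-1\in\mathcal H_0,\qquad I(\mu)=\int\log(1+\psi_\mu)\,d\mu.$$

Then $\psi_\mu\to0$ if and only if $\mu\to u$ weakly. The quadratic form $q(\psi)=\|\psi\|^2-\frac12\int\psi^2du$ defines an equivalent inner product $\langle\cdot,\cdot\rangle_q$ on $\mathcal H_0$.

The next lemma quantifies the optimality of the uniform measure proved in [5].

**Lemma A.2.** *We have $I(\mu)\ge\frac12e^{-4\beta}\|\psi_\mu\|^2$. As $\mu\to u$, we have $I(\mu)=q(\psi_\mu)+o(\|\psi_\mu\|^2)$.*

*Proof.* Write $\psi=\psi_\mu$, $h=(1+\psi)^{-1/2}\le e^\beta$ and $\eta=\int h(x)k_x\,d\mu(x)$. The inequality $2h(x)h(y)\le h(x)^2+h(y)^2$ gives $\|\eta\|^2\le\int h^2(1+\psi)\,d\mu=1$. Hence

$$\|\eta-1\|^2\le2\int(1-h)\,d\mu.$$

Since $\|k_x\|^2\le e^{2\beta}$, we also have

$$\|\eta-1-\psi\|^2\le e^{2\beta}\int(h-1)^2d\mu\le2e^{4\beta}\int(h-1-\log h)\,d\mu .$$

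Therefore

$$I(\mu)=-2\int\log h\,d\mu\ge\|\eta-1\|^2+e^{-4\beta}\|\eta-1-\psi\|^2\ge\tfrac12e^{-4\beta}\|\psi\|^2.$$

For the second assertion, expand the logarithm and use $\int\psi\,d\mu=\|\psi\|^2$. This gives $I(\mu)=\|\psi\|^2-\frac12\int\psi^2d\mu+O(\|\psi\|^3)$. The functions $\psi^2/\|\psi\|^2$ are uniformly bounded and Lipschitz, so $\int\psi^2d(\mu-u)=o(\|\psi\|^2)$. ∎

*Proof of Theorem 3.3.* Suppose there is a sequence of instances with $n/C\to\infty$ whose minimizers have $\mathcal V>\varepsilon$. Theorem 3.2 forces $\rho\to0$. All limits below are along this sequence.

**Step 1: the instances equidistribute.** Let $\nu$ be the empirical measure of the $v_j$. We have $F_*\le F(u,y)=\log g$ and $F(\nu,f_i)=\log g+(1-\rho)I(\nu)+O(\rho)$. By (3), $I(\nu)\le o(1)$. Lemma A.2 then gives $\nu\to u$.

**Step 2: a lower bound.** Put $T=n+C$, $Q=N-C\ge C$ and $\delta=Q/T\to0$. Writing $[x]$ for the point mass at $x$, define the probability measures

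$$\mu=\frac1T\Big(\sum_j[v_j]+\sum_i\frac{[f_i]}{m_{c(i)}}\Big),\qquad\omega=\frac1Q\sum_i\Big(1-\frac1{m_{c(i)}}\Big)[f_i].$$

The counting measure of all features is $T\mu+Q\omega$, and $\mu\to u$.

We first replace $Z$ by $\tilde Z=Tg(1+\psi_\mu)$. For $w$ in the unit ball, let $\Psi(w)=\sum_xe^{\beta x\cdot w}/Z(x)$, with the sum over all features. Then

$$\sum_x\log\frac{\tilde Z(x)}{Z(x)}\le\sum_x\frac{\tilde Z(x)-Z(x)}{Z(x)}=\sum_c\Big(\frac1{m_c}\sum_{i\in S_c}\Psi(f_i)-\Psi(w_c)\Big). \tag{4}$$

By Step 1, $Z/n\to g$ uniformly on $\mathbb S$. So $\Psi$ converges in $C^2$ on the ball to $\Psi_0(w)=g^{-1}\int e^{\beta x\cdot w}du(x)$. On the sphere, $\Psi_0=1$. Comparing $w_c$ with a nearest unit vector gives $\Psi_0(w_c)\ge e^{-\beta(1-\|w_c\|)}\ge1-\beta\sigma_c$.

Apply Taylor's formula to $\Psi-\Psi_0$ at $w_c$. The linear term averages to zero over $S_c$, so the $c$-th term of (4) is at most $(\beta+o(1))\sigma_c$, uniformly in $c$. Since $m_c\ge2$, this is eventually at most $\beta m_c\sigma_c$. Therefore (1) gives

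$$J:=\frac{N+n}T\big(\mathcal L+\beta-\log(Tg)\big)\ \ge\ I(\mu)+\delta\int\log(1+\psi_\mu)\,d\omega. \tag{5}$$

Let $G_y\in\mathcal H_0$ represent evaluation at $y$, so that $\psi(y)=\langle\psi,G_y\rangle_q$ for $\psi\in\mathcal H_0$. By symmetry, $q_0=q(G_y)$ does not depend on $y$. Put $G_\omega=\int G_y\,d\omega(y)$. By Lemma A.2, the right side of (5) equals $(1+o(1))q(\psi_\mu)+\delta\langle\psi_\mu,G_\omega\rangle_q$. Completing the square gives

$$\frac J{\delta^2}\ge-\frac{q(G_\omega)}4-o(1)=-\frac{q_0}4+\frac18\iint q(G_y-G_{y'})\,d\omega\,d\omega-o(1).$$

For a unit vector $z$, the function $x\mapsto z\cdot x$ lies in $\mathcal H_0$, and its $q$-value $q_1$ does not depend on $z$. By Cauchy–Schwarz, $\|y-y'\|^2\le q_1\,q(G_y-G_{y'})$. Moreover, $m_c\ge2$ implies $\omega\ge\frac1{2N}\sum_i[f_i]$. Hence

$$\liminf\frac J{\delta^2}\ge-\frac{q_0}4+\frac{\varepsilon}{16q_1}. \tag{6}$$

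**Step 3: a better configuration.** Random sampling is too coarse at this scale, so we use spherical designs. By [13], there is a constant $c_d$ with the following property: for every $t$ and every $p\ge c_dt^{d-1}$, some $p$ points of $\mathbb S$ average every polynomial of degree at most $t$ to its $u$-integral.

Write $n=Kp+r$ with $0\le r<K$. Take such points $x_1,\dots,x_p$ with $t\asymp p^{1/(d-1)}$, rotated so that $x_1$ is a fixed point $y$. Truncating the exponential series at degree $t$ gives

$$\Big\|\sum_l(k_{x_l}-1)\Big\|^2=\sum_{l,l'}\big(k(x_l,x_{l'})-1\big)\le\frac{2p^2e^\beta\beta^{t+1}}{g\,(t+1)!}\longrightarrow0. \tag{7}$$

Since $(C+r)/Q\le K$, we may pass to a subsequence on which this ratio converges to some $\lambda$.

Place all source-like samples at $y$. Place $K$ instances at each $x_l$, and the remaining $r$ at $x_1$. Then move all instances for time $Q/n$ along a fixed smooth tangent vector field $X$. Every instance position is still occupied at least $K$ times, and $Z=\tilde Z$. So (5) is an equality for this configuration, with $\omega=[y]$.

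By (7), a first-order expansion in the time $Q/n$, and equidistribution of the designs,

$$\frac{\psi_\mu}\delta=\frac1Q\Big(\sum_j(k_{v_j}-1)+C(k_y-1)\Big)\longrightarrow\chi_X:=\lambda(k_y-1)+\xi_X,$$

where $\xi_X=\int\partial_{X(x)}k_x\,du(x)\in\mathcal H_0$. By Lemma A.2, this configuration has $J/\delta^2\to q(\chi_X)+\chi_X(y)$.

The vectors $\xi_X$ form a dense subspace of $\mathcal H_0$. Indeed, $\langle\psi,\xi_X\rangle=\int\nabla\psi\cdot X\,du$. If $\psi\in\mathcal H_0$ is orthogonal to all of them, taking $X=\nabla\psi$ shows that $\psi$ is constant, and hence zero.

We can therefore choose $X$ so that $\chi_X$ is arbitrarily close to $-G_y/2$. Then $q(\chi_X)+\chi_X(y)$ is arbitrarily close to $-q_0/4$. By (6), this configuration eventually has a smaller loss than the minimizer, a contradiction. ∎

### A.4 Optimal Prototypes

*Proof of Theorem 4.1.* We use a Jensen reduction of the kind found in [6, 9]. Given a configuration, set $s=\|\bar f\|$, $t=\|\bar v\|$ and $\kappa=C^{-1}\sum_c\|w_c\|^2\le1$.

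Each anchor loss has the form $\log(1+\sum_le^{\beta x_l})$, where $x_l$ is a negative similarity minus the positive similarity. This function is symmetric, strictly increasing and strictly convex.

Averaged over source-like anchors, the centroid terms $x_l$ have mean $\frac{Cs^2-\kappa}{C-1}-\kappa\ge a-1$, and the instance terms have mean $\bar f\cdot\bar v-\kappa\ge-st-1$. For target-specific anchors, the corresponding means are $\bar f\cdot\bar v-1\ge-st-1$ and $b-1$. Apply Jensen's inequality over anchors and over permutations within each group of terms. This gives

$$(N+n)(\mathcal L+\beta)\ge\Lambda(s,t),$$

with equality exactly under the relations stated in the theorem.

Every $(s,t)\in[0,1]^2$ admits equality in dimension $C+n-1$. Take $w_c=sz+\sqrt{1-s^2}\,p_c$ and $v_j=-tz+\sqrt{1-t^2}\,p'_j$, where the unit vector $z$ and the regular simplices $(p_c)$ and $(p'_j)$ lie in mutually orthogonal subspaces.

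As functions of $(s^2,t^2)$, the pair $(a,b)$ is affine and injective, and $-st$ is convex. Hence $\Lambda$ is strictly convex in $(s^2,t^2)$, and its minimizer is unique.

(a) Put $r=mZ_O/Z_S$, which lies in $[me^{-2\beta},me^{2\beta}]$. Then

$$\partial_s\Lambda=\frac{\beta C}{Z_O}\big(2Crse^{\beta a}-n(r+1)te^{-\beta st}\big),\qquad\partial_t\Lambda=\frac{\beta n}{Z_O}\big(2nte^{\beta b}-C(r+1)se^{-\beta st}\big).$$

If exactly one of $s,t$ is zero, the derivative in that variable is negative. At the origin the gradient vanishes, the mixed derivative is negative, and the Hessian determinant has the sign of $4re^{\beta(a+b)}-(r+1)^2<0$. So $\Lambda$ decreases along some direction in the positive quadrant. Thus $s,t>0$ at the minimizer.

It follows that both partial derivatives are nonpositive there, and each vanishes unless its variable equals $1$. The inequality $\partial_t\Lambda\le0$ gives $t=O(1/n)$. Hence $t<1$ eventually, $b\to0$ and $r\to m$. Multiplying the two conditions gives $4re^{\beta(a+b)}\le(r+1)^2e^{-2\beta st}$, with equality unless $a=1$. Equivalently,

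$$a=\min\Big\{1,\ \tau\log\frac{(r+1)^2}{4r}-b-2st\Big\}.$$

Both assertions follow.

(b) As $m\to\infty$, $\Lambda/N\to\log Z_S$ uniformly on $[0,1]^2$. For each $s$, the function $Z_S$ is minimized at $t=1$, uniquely if $s>0$. At $t=1$, its $s$-derivative has the sign of $2Cse^{\beta(a+s)}-n$. This expression increases strictly from $-n$ to $2Ce^{2\beta}-n>0$. So $Z_S$ has a unique minimizer $(s_0,1)$ with $0<s_0<1$, and the minimizers of $\Lambda$ converge to it. ∎

### A.5 The Memory-bank Flow

*Proof of Theorem 4.2.* Anchors of one class obey the same equation, so they remain equal. Every anchor then coincides with its positive prototype, and the positive term has zero spherical gradient. What remains is $\dot x_k=-\nabla\log Z(x_k)$, with the entries of $Z$ held fixed. This is the stated equation.

As in [12], it is the gradient flow of $E$ for the analytic metric $\sum_kZ(x_k)\|\xi_k\|^2$ on $\mathbb S^T$. We use two standard facts about analytic gradient flows on compact manifolds, both also used in [12]. Every trajectory converges to a critical point, by Łojasiewicz's theorem. The initial points whose limit has a negative Hessian direction form a null set, by the center-stable manifold theorem.

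It remains to show that a critical point with positive semidefinite Hessian is a regular simplex. We use the rank-deficiency argument of [15]. Criticality gives $\sum_lM_{kl}x_l=0$ for every $k$, where $M=(e^{\beta x_k\cdot x_l})-\operatorname{diag}(\lambda_k)$ for suitable multipliers $\lambda_k$. Since $M\ne0$, the $x_k$ span at most $T-1<d$ dimensions.

Choose a unit vector $z$ orthogonal to all of them. Along the path $x_k\cos(t\alpha_k)+z\sin(t\alpha_k)$, the second derivative of $E$ at $t=0$ is $\beta\,\alpha^\top M\alpha$. Hence $M\succeq0$. For any other configuration $(y_k)$, convexity of the exponential gives

$$E(y)-E(x)\ge\frac\beta2\sum_{k,l}e^{\beta x_k\cdot x_l}(y_k\cdot y_l-x_k\cdot x_l)=\frac\beta2\sum_{k,l}M_{kl}\,y_k\cdot y_l\ge0 .$$

Thus $x$ minimizes $E$. Finally, $\sum_{k\ne l}x_k\cdot x_l\ge-T$, so Jensen's inequality shows that the minimizers of $E$ are exactly the regular simplices. ∎
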